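# Discrepancy Governs the Learning Curve in the Presence of Malicious Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under malicious noise of rate $\eta$, randomized hypotheses can bring the probability of a wrong prediction down to $\eta/(2(1-\eta))$, and in general no further. We ask how fast this limit is approached, and which property of the target class sets the speed. Against a nonadaptive adversary, the answer is combinatorial discrepancy. For every class of finite VC dimension, the optimal expected error after $m$ examples exceeds the limit by at most $\mathrm{disc}(\eta m)/m$, up to logarithmic factors. This improves the known order $m^{-1/2}$ by a power of $m$ for every such class. The bound is tight for classes that are closed under complement outside one fixed point. Consequently, for constant $\eta$, the excess has order $1/m$ for axis-parallel boxes and $m^{-1/2-1/(2k)}$ for balls in dimension $k$. We also show that the law fails for the sequential adversary of Kearns and Li. On unions of two intervals, that adversary raises the excess from order $1/m$ to order at least $m^{-2/3}$.

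**Key Words and Phrases:** Discrepancy, factorization norms, learning curves, malicious noise, randomized hypotheses

## 1. Introduction

In the malicious noise model [Valiant 1985; Kearns and Li 1993], each training example is handed to an adversary with probability $\eta$. Cesa-Bianchi, Dichterman, Fischer, Shamir, and Simon [1999] discovered that randomized hypotheses, which they call coin rules, lower the best achievable error from $\eta/(1-\eta)$ to $\eta/(2(1-\eta))$. They attained the second value for the powerset of $d$ points. Blanc [2026] attained it for every class of VC dimension $d$, with an excess of order $\sqrt{d/m}$ after $m$ examples.

Cesa-Bianchi et al. also studied the cost of learning very close to this limit, and found a quadratic law. Accuracy $\epsilon$ at noise rate $2\epsilon/(1+2\epsilon)-\Delta$ requires order $d\epsilon/\Delta^2$ examples, whatever the class. That lower bound concerns a fixed confidence level and an adversary who inspects the whole sample. It leaves undetermined the *learning curve*, the probability of misclassifying the next instance as a function of $m$. Without noise, the optimal curve has order $d/m$ [Haussler et al. 1994]. How fast does it approach its limit under malicious noise? Is the speed again determined by the VC dimension?

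We answer these questions for the nonadaptive adversary. Let $\gamma(n)$ be the largest $\gamma_2$ factorization norm of the class on $n$ points. For every class, the excess over the limit is at most of order¹ $(\sqrt d\,\gamma(\eta m)+d)/m$ (Theorem 3.9). For classes with a complementation symmetry, it is at least of order $\gamma(\eta m)/m$ (Theorem 3.6). For a fixed VC class, $\gamma(n)$ agrees with the combinatorial discrepancy up to logarithms. Hence the exponents of discrepancy theory become exponents of learning curves (Corollaries 3.14 and 3.15). In the parametrization above, with $\Delta$ small compared to $\epsilon$, expected error $\epsilon$ costs $1/\Delta$ examples for rectangles. It costs $\epsilon^{1/3}/\Delta^{4/3}$ for disks, although disks have the smaller VC dimension.

In the second part we turn to the sequential adversary of Kearns and Li. Adaptive and nonadaptive adversaries are equivalent up to a polynomial change of the sample size [Blanc and Valiant 2025]. We show that their learning curves nevertheless have different exponents, already for unions of two intervals (Theorem 4.1).

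Our upper bound starts from the linear loss and the minimax viewpoint of Blanc [2026]. It also uses an energy-increment step of the kind familiar from correlation rounding [Raghavendra and Tan 2012]. The main new step is to carry labels from one block of the sample to another by a rotation. Unlike Blanc's learner, ours is only shown to exist. The lower bound combines the indistinguishability argument of Kearns and Li with the second-moment method [Ingster and Suslina 2003] and moment matching [Lepski et al. 1999].

¹ Orders of magnitude in the abstract and in this section suppress logarithmic factors.

## 2. Definitions and Notation

A *target class* $\mathcal C$ is a set of $\{\pm1\}$-valued concepts on a domain $\mathcal X$. To avoid questions of measurability we take $\mathcal X$ countable, so geometric classes live on points with rational coordinates. A *coin rule* is a function $h:\mathcal X\to[-1,1]$; it predicts $+1$ at $x$ with probability $(1+h(x))/2$. Its error for target $C$ and distribution $D$ is
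$$\mathrm{err}(h)=\tfrac12\,\mathbf E_{x\sim D}[1-C(x)h(x)].$$
A *learner* maps samples of size $m$ to coin rules, and may know $\eta$. Throughout, $0<\eta\le1/3$.

Let $D_C$ be the law of $(x,C(x))$ for $x\sim D$. Each example is drawn from $D_C$ and then, independently with probability $\eta$, replaced by the adversary. We use the names of Cesa-Bianchi et al. [1999] for two adversaries, and allow both to randomize.

- A *nonadaptive adversary* fixes its replacement rule in advance. The sample is then i.i.d. from $P=(1-\eta)D_C+\eta Q$, where $Q$ is arbitrary.
- A *KL-adversary* may let each replacement depend on the earlier examples.

The *excess error* is
$$\mathcal E_m(\mathcal C,\eta)=\inf_{\text{learners}}\ \sup_{C,D,Q}\ \mathbf E\,\mathrm{err}(h)-\frac{\eta}{2(1-\eta)}.$$
We write $\mathcal E^{\rm KL}_m$ for the same quantity with KL-adversaries.

For a real matrix $A$, the norm $\gamma_2(A)$ is the least $t$ such that $A=LR$, where the rows of $L$ have length at most $t$ and the columns of $R$ have length at most $1$. It is unchanged by repeating rows or columns and by adding zero columns. Let $\gamma(n)$ be the maximum of $\gamma_2((C(x))_{C\in\mathcal C,x\in T})$ over sets $T$ of at most $n$ points, and $0$ if $n<1$. The *discrepancy* of $\mathcal C$ is
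$$\mathrm{disc}(n)=\max_{|T|\le n}\ \min_{\chi:T\to\{\pm1\}}\ \max_{C\in\mathcal C}\Big|\sum_{x\in T:\,C(x)=1}\chi(x)\Big|.$$

We call $\mathcal C$ *symmetric* if all its concepts give the same label $y_0$ to some point $x_0$, and each $C\in\mathcal C$ has an *opposite* in $\mathcal C$, equal to $-C$ outside $x_0$.

The norms $\|\cdot\|$, $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ are the Euclidean, operator, and Frobenius norms. Constants in $O$ and $\Omega$ are absolute. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log m$ and factors depending on the dimension.

## 3. Malicious Noise and Nonadaptive Adversaries

This section contains the lower bound, the upper bound, and their consequences for specific classes. We need five facts. The first two are quoted, and the others are proved in the Appendix.

**Fact 3.1** [Matoušek et al. 2020]. *Let $A$ have $M$ rows and $n$ columns, and let $\Lambda$ be the maximum of $|\det A_0|^{1/j}$ over all $j$ and all $j\times j$ submatrices $A_0$. Then $\gamma_2(A)=O(\Lambda\log 2n)$. The hereditary discrepancy of $A$ lies between $\Omega(\gamma_2(A)/\log 2n)$ and $O(\gamma_2(A)\sqrt{\log 2M})$. For matrices placed side by side, $\gamma_2([A\ A'])^2\le\gamma_2(A)^2+\gamma_2(A')^2$.*

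Thus $\gamma(\cdot)^2$ is subadditive on the integers, and $\gamma(n)^2\le n$. By Sauer's lemma, a class of VC dimension $d\ge1$ satisfies, for $n\ge2$,
$$\Omega\big(\gamma(n)/\log n\big)\le\mathrm{disc}(n)\le O\big(\gamma(n)\sqrt{d\log n}\big).\tag{1}$$

**Fact 3.2** [Spielman and Srivastava 2012, special case of Theorem 2]. *A $j\times j$ orthogonal projection matrix of rank $k$ has a principal submatrix of order at least $\lfloor k/4\rfloor$ whose eigenvalues are all at least $k/(4j)$.*

**Fact 3.3.** *For each integer $L\ge1$ there is a random variable $\theta\in[-1,1]$ with $\mathbf E\theta=1/L$ and $\mathbf E\theta^p=0$ for all odd $p$ with $3\le p\le L$.*

**Fact 3.4.** *Let $Y_1,\dots,Y_N$ be signs adapted to $\mathcal G_0\subseteq\dots\subseteq\mathcal G_N$, and let $\xi_i=Y_i-\mathbf E[Y_i\mid\mathcal G_{i-1}]$. Let $a$ be a bounded random vector that always belongs to a $\mathcal G_0$-measurable list of at most $M$ vectors.*

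1. *$\mathbf E\langle a,\xi\rangle\le(2\,\mathbf E\|a\|^2\ln M)^{1/2}$.*
2. *If each $|a_i|$ is $\mathcal G_0$-measurable and at most $1$, then $\mathbf E\langle a,\xi\rangle\le\frac1{16}\sum_i\mathbf E[a_i^2\xi_i^2]+16\ln M$.*
3. *If $M=1$ and $\|a\|^2\le1/J$, then $\Pr\{|\langle a,\xi\rangle|>t\}\le2e^{-Jt^2/2}$ for $t>0$.*

The last fact says that two random halves of a sample look alike to the class, after a rotation.

**Fact 3.5.** *Let $A$ have $2n$ columns, and let $\pi$ be a distribution on its rows. Independently for each $i\le n$, exchange columns $i$ and $n+i$ with probability $1/2$. Write $c',c''\in\mathbb R^n$ for the two halves of a row $c$ after these exchanges. Then*
$$\mathbf E\min_{B\text{ orthogonal}}\mathbf E_{c\sim\pi}\|Bc'-c''\|^2\le2\gamma_2(A)^2.$$

### 3.1. A Lower Bound for Symmetric Classes

The limit $\eta/(2(1-\eta))$ is forced by showing both labels equally often on a region of mass $2\eta$. Our adversary leaves a slight bias in favor of the target, and spends the savings on enlarging the region. The bias is a short vector with a large inner product with the target. Its amplitude is randomized so that the sample reveals very little.

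**Theorem 3.6.** *For every symmetric class $\mathcal C$ with more than two concepts, and for $\eta m\ge2$,*
$$\mathcal E_m(\mathcal C,\eta)=\Omega\left(\frac{\gamma(\eta m)}{m\log^4(\eta m)}\right).$$

**Proof.** We first extract a well-conditioned piece of the class.

**Claim 3.7.** *There are distinct points $x_1,\dots,x_j\ne x_0$ and concepts $C_1,\dots,C_r$, with $j\le\eta m$ and $r\ge\max\{2,j/16\}$, such that $B=(C_a(x_i))_{a,i}$ has first column $\mathbf 1$ and satisfies $BB^T\succeq\sigma^2I$. Here $\sigma\ge1/12$ and $\sigma=\Omega(\gamma(\eta m)/\log(\eta m))$.*

**Proof (of the Claim).** Take a set attaining $\gamma(\eta m)$. By Fact 3.1 we may assume, at the cost of a factor $\sqrt2$, that it is nonempty and avoids $x_0$. Let $\Lambda\ge1$ be as in that fact, attained by a $j\times j$ submatrix $A_0$. We obtain $\sigma=\Lambda/12$.

If $j<16$, then $\Lambda\le4$ by Hadamard's inequality. Two concepts that are neither equal nor opposite give a $2\times2$ sign matrix with orthogonal rows, and we use that matrix.

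Otherwise let $k=\lfloor j/2\rfloor$, and let $\sigma_1\ge\dots\ge\sigma_j$ be the singular values of $A_0$. By Cauchy–Binet, $\prod_{l\le k}\sigma_l^2$ is at most the sum of the squared $k\times k$ minors, hence at most $4^j\Lambda^{2k}$. Since $\prod_l\sigma_l=\Lambda^j$, we get $\sigma_{k+1}^{j-k}\ge2^{-j}\Lambda^{j-k}$, so $\sigma_{k+1}\ge\Lambda/4$. Thus $A_0A_0^T$ dominates $\Lambda^2/16$ times a projection of rank greater than $j/2$. Fact 3.2 selects at least $\lfloor j/8\rfloor$ rows with $BB^T\succeq(\Lambda^2/128)I$.

In both cases, passing to opposites makes the first column $\mathbf 1$. □

Put $G=\sigma(BB^T)^{-1}B$, and let $\Pi$ be the projection onto the row space of $B$. Then
$$\|G\|_{\rm op}\le1,\qquad BG^T=\sigma I,\qquad B^TG=\sigma\Pi,\qquad\sigma^2\le j.$$
Draw a uniformly random ordered pair $a\ne b$ of rows. With $e_1,e_2,\dots$ denoting standard basis vectors, set
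$$g=G^T(e_a-e_b),\qquad v=\tfrac12B^T(e_a-e_b).$$
The vector $e_a-e_b$ has mean zero and covariance $\frac2{r-1}(I-\mathbf 1\mathbf 1^T/r)$. Since $\mathbf 1=Be_1$,
$$\mathbf E[vg^T]=\frac{\sigma}{r-1}\big(\Pi-\bar c\,e_1^T\Pi\big),\qquad\text{where }\bar c=B^T\mathbf 1/r\in[-1,1]^j.$$
Therefore
$$\|g\|^2\le2,\qquad\|\mathbf E[gg^T]\|_{\rm op}=O(1/j),\qquad\|\mathbf E[vg^T]\|_F^2=O(\sigma^2/j).\tag{2}$$

Let $L=\lceil\log_2j\rceil+1$, and draw $\theta$ independently as in Fact 3.3. Let $\alpha\in(0,1]$ be a parameter and $\kappa=\alpha/(2m)$. Set $\mu_2=\dots=\mu_j=2\kappa$ and $\mu_1=2\eta-2\kappa(j-1)\ge\eta$. Examples are drawn from
$$P(x_i,y)=\tfrac12\big(\mu_i+\theta\kappa(yg_i+\sigma1_{i=1})\big)\quad(1\le i\le j),\qquad P(x_0,y_0)=1-2\eta-\theta\kappa\sigma.$$
These numbers sum to $1$. They are nonnegative because $|g_i|\le\sqrt2$ and $\kappa(\sqrt2+\sigma)\le j/m\le\eta\le1/3$.

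A fair coin chooses the target to be either $C_a$ or the opposite of $C_b$. In both cases its label vector $c$ on $x_1,\dots,x_j$ satisfies $\langle c,g\rangle=\sigma$. So wrong labels have mass exactly $\eta$, and $P$ has the form $(1-\eta)D_C+\eta Q$. Correct labels on $x_1,\dots,x_j$ have mass $\eta+\theta\kappa\sigma$.

Let $h\in[-1,1]^j$ be the learner's rule on these points. We have $(1-\eta)\mathrm{err}(h)\ge\frac12\sum_iP(x_i,c_i)(1-c_ih_i)$. The coin does not affect $P$, the average of $c$ over the coin is $v$, and $v_1=0$. Hence
$$(1-\eta)\,\mathbf E\,\mathrm{err}(h)\ge\frac\eta2+\frac\kappa2\Big(\frac\sigma L-\mathbf E\langle h,v\rangle-\frac12\mathbf E\langle h,\theta g\rangle\Big).\tag{3}$$

**Claim 3.8.** *For every learner, $|\mathbf E\langle h,v\rangle|$ and $|\mathbf E\langle h,\theta g\rangle|$ are $O(\sigma\sqrt\alpha)$.*

**Proof (of the Claim).** Let $P_0$ be the distribution $P$ at $\theta=0$, and let primes denote an independent copy of $(a,b,\theta)$. Summing over examples gives
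$$\sum\frac{PP'}{P_0}=1+\frac{\theta\theta'(Z+\tau)}m,\qquad Z=\frac\alpha4\langle g,Wg'\rangle,\qquad\tau=m\kappa^2\sigma^2\Big(\frac1{\mu_1}+\frac1{1-2\eta}\Big),$$
where $W=\mathrm{diag}(2\kappa/\mu_i)\preceq I$. By (2) and $j\le\eta m$,
$$|Z|\le\tfrac12,\qquad\mathbf EZ^2=O(\alpha^2/j),\qquad\tau\le\frac{\alpha^2\sigma^2}{2j}\le\tfrac12.$$
Put $F(z)=(1+\theta\theta'(z+\tau)/m)^m$. Let $f$ be any vector depending on $(a,b,\theta)$. Changing measure to $P_0^m$ and applying Cauchy–Schwarz with $\|h\|^2\le j$ gives
$$(\mathbf E\langle h,f\rangle)^2\le j\,\mathbf E[\langle f,f'\rangle F(Z)].\tag{4}$$

Take first $f=\theta g$. As $\mathbf Eg=0$, we may replace $F(Z)$ by $F(Z)-F(0)$, which is at most $3|Z|$ in absolute value. By (2), $\mathbf E\langle g,g'\rangle^2=O(1/j)$. So the right side of (4) is $O(\alpha)$, which suffices because $\sigma\ge1/12$.

Now take $f=v$. Write $\mathbf E_{\theta,\theta'}F(z)=\sum_pk_pz^p$. The binomial expansion shows that
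$$0\le k_p\le\frac1{p!}\sum_{q\ge0}\frac{\tau^q}{q!}(\mathbf E\theta^{p+q})^2\le\frac{(\mathbf E\theta^p)^2+2\tau}{p!}.$$
Exchanging $a$ and $b$ negates both $v$ and $Z$, so even $p$ contribute nothing to $\mathbf E[\langle v,v'\rangle F(Z)]$. The term $p=1$ contributes at most $\frac\alpha2\|\mathbf E[vg^T]\|_F^2=O(\alpha\sigma^2/j)$. By the choice of $\theta$, the coefficients with odd $p\ge3$ sum to at most $\tau+1/L!\le\tau+1/j$. Since $|\langle v,v'\rangle|\le j$, these terms contribute at most
$$j\,\mathbf EZ^2\,(\tau+1/j)=O(\alpha^2\sigma^2/j).$$
The claim follows from (4). □

Choose $\alpha$ to be a small constant times $L^{-2}$. The bracket in (3) is then at least $\sigma/(2L)$, so the excess error is $\Omega(\sigma/(mL^3))$. Claim 3.7 finishes the proof. □

### 3.2. A General Upper Bound

**Theorem 3.9.** *For every class $\mathcal C$ of VC dimension $d\ge1$ and every $m\ge2$,*
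$$\mathcal E_m(\mathcal C,\eta)\le O\left(\frac{\big(\sqrt d\,\gamma(\eta m)+d\big)\log^2m}{m}\right).$$

The idea is as follows. Against a Bayesian learner, the adversary can beat the limit only through a posterior correlation between the true label and the displayed label of a new instance. We measure this correlation on some blocks of the sample and rotate it onto a fresh block, where the learner can turn it into correct predictions. The part lost in the rotation is controlled by $\gamma$. One further cross term arises, and it has the favorable sign because the blocks are conditionally i.i.d.

**Proof.** Let $(X,Y)\sim P=(1-\eta)D_C+\eta Q$ and $U=(C(X)+Y)/2$. Thus $U=Y$ if the label is correct, and $U=0$ otherwise. Since $\mathbf E|U|=\mathbf E[C(X)Y]+\Pr\{Y\ne C(X)\}$, every coin rule satisfies
$$(1-\eta)\,\mathrm{err}(h)\le\tfrac12\mathbf E\big[|U|-Uh(X)\big]\le\tfrac\eta2+\tfrac12\mathbf E\big[C(X)Y-Uh(X)\big].\tag{5}$$
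Up to scaling, the last term is the loss of Blanc [2026, Claim 3.1].

The learners form a compact convex set in the product topology. The expectation of this loss is continuous and affine on that set. By the minimax theorem [Fan 1953], it suffices to bound the Bayes loss for each finitely supported prior on pairs $(C,P)$.

Fix such a prior. Given $(C,P)$, let $(X,Y),(X_1,Y_1),\dots,(X_m,Y_m)$ be i.i.d. from $P$, and write $U_i=(C(X_i)+Y_i)/2$. Let $s_k$ and $r_k$ be the conditional expectations of $C(X)$ and $Y$ given $X$ and the first $k$ examples. Then $u_k=(s_k+r_k)/2$ and $v_k=(s_k-r_k)/2$ are martingales. The rule $h=\mathrm{sign}(u_m)$ has loss $V=\mathbf E[C(X)Y]-\mathbf E|u_m|$. For every $k\le m$,
$$V=\rho_k-S_k,\qquad\rho_k=\mathbf E[C(X)(Y-r_k)],\qquad S_k=\mathbf E|u_m|-\mathbf E[s_kr_k].\tag{6}$$
We call $S_k$ the *slack*. It is the sum of the nonnegative terms $\mathbf E|u_m|-\mathbf Eu_k^2$ and $\mathbf Ev_k^2$. We shall find a time at which $\rho_k$ barely exceeds the slack.

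**Claim 3.10.** *For $k\le k'\le m$,*
$$\mathbf E\big[(1-r_k^2)1_{|r_k|>1/2}\big]\le4S_k\qquad\text{and}\qquad\mathbf E|u_{k'}-u_k|\le2S_k.$$

**Proof (of the Claim).** We have $S_k\ge\mathbf E[|s_k+r_k|/2-s_kr_k]$. The function $|s+r|/2-sr$ is piecewise linear in $s$. Checking $s=-r$ and $s=\pm1$ shows that it is at least $\min\{r^2,(1-|r|)/2\}$. This is nonnegative, and is at least $(1-r^2)/4$ when $|r|>1/2$.

For the second inequality, let $Z\in[-1,1]$ have mean $u$, say $u\ge0$. Since $(Z-u)_+\le(1-u)|Z|$ and $\mathbf E|Z|\ge u$,
$$\mathbf E|Z-u|=2\,\mathbf E(Z-u)_+\le2(\mathbf E|Z|-u^2).$$
Apply this to $u_{k'}$ conditionally on $u_k$, and use $\mathbf E|u_{k'}|\le\mathbf E|u_m|$. □

Set $J=\lceil512\ln m\rceil$, $W=\lceil13\ln(m+1)\rceil$, and $n=\lfloor m/(3W(J+2))\rfloor$. If $n=0$ the theorem is trivial, so assume $n\ge1$.

**Claim 3.11.** *There is $k\ge m/2$ such that $k'=k+(J+2)n\le m$ and*
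$$q:=\mathbf E(u_{k'}-u_k)^2+\mathbf E(v_{k'}-v_k)^2\le\tfrac16(S_k+2/m).$$

**Proof (of the Claim).** Let $a_k=\mathbf E|u_m|-\mathbf Eu_k^2+1/m$ and $b_k=\mathbf Ev_k^2+1/m$. The first sequence is nonincreasing and the second is nondecreasing. Moreover $a_k+b_k=S_k+2/m$ and $q=(a_k-a_{k'})+(b_{k'}-b_k)$. If the inequality fails, then $b/a$ grows by a factor of at least $7/6$ from $k$ to $k'$. This ratio stays in $[1/(m+1),m+1]$, while $(7/6)^W>(m+1)^2$. So the inequality holds for one of the $W$ consecutive windows beginning at $\lceil m/2\rceil$. □

Fix this window, and let $\mathcal F$ be generated by the first $k$ examples. Write $s_k=s(X)$, $r_k=r(X)$, $u_k=u(X)$, with $\mathcal F$-measurable functions $s,r,u$. Call a point $x$ *contested* if $|r(x)|\le1/2$.

Let $k<i\le k'$, and let $\mathcal H$ be generated by $\mathcal F$, $X_i$, and any further instances and labels of the window other than $Y_i$. Exchangeability, Jensen's inequality, and Claim 3.10 give
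$$\begin{aligned}
&\mathbf E\big(\mathbf E[U_i|\mathcal H]-u(X_i)\big)^2\le q,\qquad\mathbf E\big(\mathbf E[Y_i|\mathcal H]-r(X_i)\big)^2\le2q,\\
&\mathbf E\big|\mathbf E[U_i|\mathcal H]-u(X_i)\big|\le2S_k.
\end{aligned}\tag{7}$$

Divide the window into blocks of size $n$, named $0,1,\dots,J,*$. Let $\mathcal G$ be generated by $\mathcal F$ and all instances of the window. Given $\mathcal G$, the target has at most $M=(m+1)^d$ possible restrictions to these instances, and $\ln M\le dJ$.

Starting from $\mathcal G$, reveal the labels in blocks $1,\dots,J$ one at a time. Let $\tilde s_i,\tilde r_i$ be the conditional expectations of $C(X_i),Y_i$ just before $Y_i$ is revealed, and put $\xi_i=Y_i-\tilde r_i$. Using $xy\le((x+y)/2)^2$ and (7),
$$\rho_k-\mathbf E[C(X_i)\xi_i]=\mathbf E\big[(\tilde s_i-s(X_i))(\tilde r_i-r(X_i))\big]\le q.$$
Averaging over blocks $1,\dots,J$, we obtain
$$\rho_k\le q+T_{\rm unc}+T_{\rm con},\tag{8}$$
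where $T_{\rm unc}$ and $T_{\rm con}$ are the contributions of the uncontested and contested instances to $\frac1{Jn}\mathbf E\sum_iC(X_i)\xi_i$.

We have $\mathbf E[\xi_i^2\mid\mathcal F,X_i]\le1-r(X_i)^2$. Fact 3.4(2) and Claim 3.10 therefore give
$$T_{\rm unc}\le S_k/4+16d/n.\tag{9}$$

For the contested instances we use vectors in $\mathbb R^n$. Let $\mathbf c_j$, $\boldsymbol\xi_j$, $\mathbf w_j$, $\mathbf z_j$ list the values
$$C(X_i),\qquad\xi_i,\qquad Y_i-r(X_i),\qquad U_i-u(X_i)$$
over block $j$, with the entries at uncontested instances replaced by zero. The vector $\boldsymbol\xi_j$ is defined only for $1\le j\le J$.

**Claim 3.12.** *There are orthogonal matrices $B_j$, for $j\in\{1,\dots,J,*\}$, with*
$$\mathbf E\|B_j\mathbf c_j-\mathbf c_0\|^2\le\beta^2,\qquad\text{where }\beta^2=O(\gamma(\eta m)^2+d).$$
*Each $B_j$ is the same function of the first $k$ examples, the instances of block $0$, and the instances of block $j$.*

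**Proof (of the Claim).** Let $\pi$ be the posterior law of $C$ given these data, and choose $B_j$ by a fixed rule to minimize $\mathbf E_\pi\|B\mathbf c_j-\mathbf c_0\|^2$. Exchanging instances between the two blocks changes neither the law of the data nor $\pi$. Fact 3.5 thus gives the bound $2\,\mathbf E\gamma(N)^2$, where $N$ counts the contested instances in the two blocks.

To bound $N$, let $\hat C\in\mathcal C$ minimize disagreements on the first $k$ examples. We use Vapnik's relative deviation bound [Cesa-Bianchi et al. 1999, Lemma A.2]. Except with probability $8(2k)^de^{-\epsilon k/16}$, every concept has disagreement probability under $P$ at most the larger of $\epsilon$ and twice its empirical disagreement. The target has expected empirical disagreement at most $\eta$, so
$$\Pr\{\hat C(X)\ne Y\}\le2\eta+O(d\log m/m).$$
At a contested point, any prediction based on $\mathcal F$ differs from $Y$ with conditional probability at least $1/4$. As $n\le m/\ln m$, it follows that $\mathbf EN=O(n_0)$ for $n_0=\lfloor\eta m\rfloor+d$. Finally, subadditivity gives
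$$\gamma(N)^2\le(1+N/n_0)\,\gamma(n_0)^2\le(1+N/n_0)\big(\gamma(\eta m)^2+d\big).\qquad\square$$

**Claim 3.13.** $T_{\rm con}\le\beta\sqrt{8d}/n+S_k/4+4/m+2q$.

**Proof (of the Claim).** Rotate the vectors $\boldsymbol\xi_j$ onto block $*$ and average them:
$$\zeta=\frac1J\sum_{j=1}^JB_*^TB_j\boldsymbol\xi_j.$$
Note that $\mathbf E[\zeta\mid\mathcal G]=0$ and $C(X_i)=2(U_i-u(X_i))-(Y_i-r(X_i))+s(X_i)$. Hence
$$nT_{\rm con}=\frac1J\sum_{j=1}^J\mathbf E\langle B_j\mathbf c_j-B_*\mathbf c_*,B_j\boldsymbol\xi_j\rangle+2\,\mathbf E\langle\mathbf z_*,\zeta\rangle-\mathbf E\langle\mathbf w_*,\zeta\rangle.\tag{10}$$

The first term equals $\frac1J\mathbf E\langle a,\xi\rangle$ for a vector $a$ determined by $\mathcal G$ and the restriction of $C$ to the window. By Claim 3.12, $\mathbf E\|a\|^2\le4J\beta^2$. Fact 3.4(1) bounds this term by $\beta\sqrt{8\ln M/J}\le\beta\sqrt{8d}$.

For the second term, let $\mathcal G'$ be generated by $\mathcal G$ and the labels of blocks $1,\dots,J$. Then $\zeta$ is $\mathcal G'$-measurable, and (7) applies with $\mathcal H=\mathcal G'$ to each index of block $*$. Each coordinate $\zeta_i$ is a linear form in $\xi$ whose coefficient vector is $\mathcal G$-measurable and has squared length at most $1/J$. Integrating Fact 3.4(3),
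$$\mathbf E\big(|\zeta_i|-\tfrac1{16}\big)_+\le\frac{32}Je^{-J/512}\le\frac1m.$$
The entries of $\mathbf E[\mathbf z_*\mid\mathcal G']$ have absolute value at most $2$ and expected absolute value at most $2S_k$. So the second term is at most $2n(2S_k/16+2/m)=n(S_k/4+4/m)$.

For the third term, condition on $(C,P)$, on $\mathcal F$, and on the instances of block $0$. The vectors $B_*\mathbf w_*$ and $B_j\mathbf w_j$ are then independent and identically distributed. Their expected inner product is the squared length of their common mean. Therefore
$$\mathbf E\langle B_*\mathbf w_*,B_j\mathbf w_j\rangle\ge0.\tag{11}$$
The vector $\mathbf w_j-\boldsymbol\xi_j$ is $\mathcal G'$-measurable, with entries $\tilde r_i-r(X_i)$ or $0$. By (11), Cauchy–Schwarz, and (7),
$$-\mathbf E\langle B_*\mathbf w_*,B_j\boldsymbol\xi_j\rangle\le\mathbf E\big\langle B_*\mathbf E[\mathbf w_*\mid\mathcal G'],\,B_j(\mathbf w_j-\boldsymbol\xi_j)\big\rangle\le2qn.$$
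Averaging over $j$ bounds the third term of (10) by $2qn$. □

Combining (8), (9), and Claims 3.11 and 3.13,
$$\rho_k\le\frac{S_k}2+3q+\frac4m+\frac{16d+\beta\sqrt{8d}}n\le S_k+\frac5m+\frac{16d+\beta\sqrt{8d}}n.$$
The slack cancels in (6). Since $n=\Omega(m/\log^2m)$, the theorem follows from (5). □

### 3.3. Learning Curves for Intervals, Boxes, and Balls

Theorems 3.6 and 3.9, together with (1), yield the characterization.

**Corollary 3.14.** *Let $\mathcal C$ have finite VC dimension and more than two concepts, and let $\eta m\ge2$. Then $\mathcal E_m(\mathcal C,\eta)\le\tilde O(\mathrm{disc}(\eta m)/m)$. If $\mathcal C$ is symmetric, then*
$$\mathcal E_m(\mathcal C,\eta)=\tilde\Theta\left(\frac{\mathrm{disc}(\eta m)}m\right).$$

The excess error cannot increase on passing to a subclass or a subdomain. The lower bound therefore extends to any class with a suitable symmetric restriction.

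**Corollary 3.15.** *For $\eta m\ge2$, the excess error is*

1. *$O(d\log^2m/m)$ for the powerset of $d$ points;*
2. *$O(k\log^3m/m)$ for the class $\mathcal I_k$ of unions of at most $k$ intervals;*
3. *$\tilde\Theta(1/m)$ for axis-parallel boxes in any fixed dimension;*
4. *$\tilde\Theta\big((\eta m)^{1/2-1/(2k)}/m\big)$ for Euclidean balls in any fixed dimension $k\ge2$;*
5. *at most $\tilde O\big((\eta m)^{1/2-1/(2d)}/m\big)$ for every class of VC dimension $d\ge2$.*

**Proof.** For the powerset, $\gamma(n)\le\sqrt d$. On $n$ ordered points, a union of $k$ intervals is a disjoint union of $O(k\log n)$ dyadic intervals, and each point lies in $O(\log n)$ dyadic intervals. This gives $\gamma(n)=O(\sqrt k\log n)$. Products of dyadic intervals give a polylogarithmic bound for boxes. For the lower bound in item 3, boxes shatter two points while excluding a third.

Matoušek et al. [1993] bound the discrepancy by $n^{1/2-1/(2k)}$, up to logarithms, whenever the primal or the dual shatter function has degree $k\ge2$. The primal case gives item 5, and the dual case gives the upper bound in item 4.

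For the lower bound in item 4, take a set $T$ of $n=\lfloor\eta m\rfloor$ points on which halfspaces have discrepancy at least $c_kn^{1/2-1/(2k)}$, with $c_k>0$ [Alexander 1990]. A small perturbation makes $T$ rational and preserves all subsets cut off by halfspaces. These subsets are closed under complement, and each is also cut off by a ball. Choosing $x_0$ outside these finitely many balls gives a symmetric restriction. □

## 4. Malicious Noise and the KL-Adversary

Inequality (11) says that two blocks drawn from a mixture of i.i.d. sources cannot be negatively correlated. A KL-adversary can make its examples more regular than independent ones, and thereby imitate a mixture with some *negative* weights. This changes the exponent.

**Theorem 4.1.** *If $\eta m$ exceeds an absolute constant, then*
$$\mathcal E^{\rm KL}_m(\mathcal I_2,\eta)=\Omega\left(\frac{(\eta m)^{1/3}}{m\log^{4/3}(\eta m)}\right),\qquad\text{whereas}\qquad\mathcal E_m(\mathcal I_2,\eta)=O\left(\frac{\log^3m}m\right).$$

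**Proof.** The second bound is in Corollary 3.15. For the first, let $K$ be a large constant and set
$$n=\eta m,\qquad L=\lceil K\ln n\rceil,\qquad N=\lceil K(nL^2)^{1/3}\rceil,\qquad\alpha=1/N.$$
Place on the line a point $x_0$, followed by $N$ pairs of points $(i,z)$, where $i\le N$ and $z=\pm1$. Let $p$ be the distribution on $\{l\alpha:l\in\mathbb Z,\ |l|\le L\}$ with $p(l\alpha)\propto(5/6)^{|l|}$. Define signed measures of total mass one by
$$\nu_t=(1+t)\delta_0-\tfrac t2(\delta_\alpha+\delta_{-\alpha}).$$

We first describe a *formal experiment* with signed weights. Independently draw fair signs $\ell$ and $\chi$, a uniform index $i_0$, and $\omega_1,\dots,\omega_N\sim p$. For $i\ne i_0$, draw $\phi_i\sim\nu_{1/2}$. With probability $1/2$, declare pair $i_0$ *special* and put $\phi_{i_0}=\chi\alpha$; otherwise draw $\phi_{i_0}\sim\nu_2$. Pairs that are not special are *ordinary*. Write $\chi_i=\chi$ if pair $i$ is special, and $\chi_i=0$ otherwise.

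The target is $-1$ at $x_0$, equals $\ell$ on ordinary pairs, and equals $\chi z$ on the special pair. It belongs to $\mathcal I_2$. The sample is i.i.d. from
$$P((i,z),y)=\frac\eta{2N}\big(1+z(\omega_i+y\phi_i)\big),\qquad P(x_0,-1)=1-2\eta.$$
Define $D$ by $(1-\eta)D(i,z)=P((i,z),C(i,z))$, with the remaining mass on $x_0$. Then $P=(1-\eta)D_C+\eta Q$, where $Q$ picks a uniformly random pair $i$ and acts as follows.

- If the pair is ordinary, it outputs $((i,z),-\ell)$, where the sign $z$ has mean $\omega_i-\ell\phi_i$.
- If the pair is special, it outputs $((i,z),-\chi z)$ with probability $(1+z\omega_i-\alpha)/2$ for each $z$, and $(x_0,-1)$ with probability $\alpha$.

On an ordinary pair, $D$ depends only on $\zeta_i=\omega_i+\ell\phi_i$. Put $M_{i,z}=\ell(1+z\zeta_i)$ on ordinary pairs and $M_{i,z}=\chi z(1+\alpha)$ on the special pair. The total of $(1-\eta)D$ over all pairs is $\eta$, plus $\eta/N^2$ if there is a special pair. Hence every coin rule satisfies
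$$(1-\eta)\,\mathrm{err}(h)\ge\frac\eta2+\frac\eta{2N^2}1_{\{\text{some pair is special}\}}-\frac\eta{4N}\sum_{i,z}(M_{i,z}+\chi_i\omega_i)\,h(i,z).\tag{12}$$

**Claim 4.2.** *In the formal experiment, $\mathbf E[M_{i,z}h(i,z)]=0$ for every learner.*

**Proof (of the Claim).** The law of the sample depends only on $(\omega,\phi)$. Let $F(\omega,\phi)$ be the resulting mean of $h(i,z)$. Averaging over $\ell$ turns $M_{i,z}$ into $z(\phi_i+\chi_i)$. Since $\frac12\nu_{-1}+\frac12\nu_2=\nu_{1/2}$, the vector $\phi$ has law $\nu_{1/2}^{\otimes N}$. Let $F_\pm$ be the integral of $F$ over the other coordinates, with $\phi_i=\pm\alpha$ fixed. Then
$$\mathbf E[\phi_iF]=-\frac\alpha4(F_+-F_-),\qquad\mathbf E[\chi_iF]=\frac1{4N}(F_+-F_-),$$
and these cancel. □

We now remove the negative weights. For each ordinary pair, let the adversary prepare in advance a list $\mathbf z$ of the first $b=\lceil2n/N\rceil$ signs that it will use there. If a list runs out, it continues with $z=1$. For fixed parameters, the Chernoff bound shows that some list runs out with probability at most $Ne^{-n/(3N)}$. The formal weights have total absolute mass $O(2^N)$, and $N=o(\sqrt n)$. So this modification changes the formal joint law by $O(n^{-2})$ in total variation.

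Condition on $\ell$, $\chi$, $i_0$, and whether $i_0$ is special. An ordinary pair now affects $D$ and the sample only through $(\zeta_i,\mathbf z)$. These variables have a product law over the ordinary pairs. Let $R_\zeta$ denote the law of $b$ independent signs of mean $\zeta$. Each factor of the product has signed mass function
$$\lambda(\zeta,\mathbf z)=(1+t)\,p(\zeta)R_\zeta(\mathbf z)-\frac t2\sum_\pm p(\zeta\pm\alpha)R_{\zeta\pm2\alpha}(\mathbf z),\qquad t\in\{\tfrac12,2\}.$$

**Claim 4.3.** *The negative part of $\lambda$ has mass at most $n^{-3}$.*

**Proof (of the Claim).** Since $1+t\ge3t/2$,
$$\lambda(\zeta,\mathbf z)\ge\frac t2\sum_\pm\Big[\tfrac32p(\zeta)R_\zeta(\mathbf z)-p(\zeta\pm\alpha)R_{\zeta\pm2\alpha}(\mathbf z)\Big].$$
Values $|\zeta|>L\alpha$ contribute negative mass at most $2(5/6)^L$. For the other values, $p(\zeta\pm\alpha)\le\frac65p(\zeta)$, so a bracket can be negative only if $R_{\zeta\pm2\alpha}(\mathbf z)/R_\zeta(\mathbf z)>5/4$.

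Under $R_{\zeta\pm2\alpha}$, the logarithm of this ratio is a sum of $b$ independent terms of size $O(\alpha)$ and mean $O(\alpha^2)$. As $b\alpha^2=O(L^{-2})$, Hoeffding's inequality bounds the probability that it exceeds $\ln(5/4)$ by $e^{-\Omega(L^2)}$. The claim follows for large $K$. □

Replace each $\lambda$ by its normalized positive part. This defines a true probability distribution over targets, distributions $D$, and KL-adversaries that read from lists. In total variation it differs from the formal experiment by $O(n^{-2}+Nn^{-3})=O(n^{-2})$, as regards the sample and all variables in (12). By Claim 4.2, the true experiment therefore satisfies
$$|\mathbf E[M_{i,z}h(i,z)]|=O(n^{-2}).$$

It remains to bound $\mathbf E[\chi_i\omega_ih(i,z)]$ in the true experiment. Suppose pair $i$ is special, and fix $\ell$, $\omega_i$, and the values $(\zeta,\mathbf z)$ of all other pairs. The sample is then a fixed function of $m$ i.i.d. instructions. Each instruction is either an explicit example or a request for the next entry of a list.

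The instruction laws for $\chi=\pm1$ differ only on the four examples of pair $i$, and their relative entropy is $O(\eta\alpha^2/N)$. By Pinsker's inequality, the two sample laws are at distance $O(\sqrt{n/N^3})=O(K^{-3/2}/L)$. Pair $i$ is special with probability $1/(2N)$, and $|\omega_i|\le L/N$. Hence
$$|\mathbf E[\chi_i\omega_ih(i,z)]|=O(K^{-3/2}N^{-2}).$$

Taking expectations in (12),
$$(1-\eta)\,\mathbf E\,\mathrm{err}(h)\ge\frac\eta2+\frac\eta{4N^2}\big(1-O(K^{-3/2})\big)-O(\eta n^{-2})\ge\frac\eta2+\frac\eta{8N^2}$$
for a suitable $K$ and all large $n$. Substituting the value of $N$ completes the proof. □

**Remark 4.4.** This adversary never looks at a clean example. Dependence among the corrupted examples is enough to change the exponent.

## 5. Summary

Table I collects the orders of the excess error for a constant noise rate.

**Table I.** Excess over $\eta/(2(1-\eta))$, omitting logarithms and factors depending on the dimension.

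| Target class | Nonadaptive adversary | KL-adversary |
|---|---|---|
| Symmetric VC class, more than two concepts | $\mathrm{disc}(m)/m$ | at least $\mathrm{disc}(m)/m$ |
| Unions of $k\ge2$ intervals | $m^{-1}$ | at least $m^{-2/3}$ |
| Axis-parallel boxes | $m^{-1}$ | at least $m^{-1}$ |
| Balls in dimension $k\ge2$ | $m^{-1/2-1/(2k)}$ | at least $m^{-1/2-1/(2k)}$ |
| Any class of VC dimension $d\ge2$ | at most $m^{-1/2-1/(2d)}$ | at most $m^{-1/2}$ [Blanc 2026] |

Several questions remain. We do not know the right parameter for classes without large symmetric restrictions. Theorems 3.6 and 3.9 also leave a gap in the dependence on $d$. We have not shown that the exponent $2/3$ in Theorem 4.1 is tight. Finally, it would be useful to have an efficient learner attaining Theorem 3.9.

## Appendix A. Some Probabilistic and Matrix Inequalities

**Proof of Fact 3.3.** Bernstein's inequality gives $|f'(0)|\le L\max_{[-1,1]}|f|$ for polynomials of degree at most $L$. By the Hahn–Banach and Riesz theorems, some signed measure on $[-1,1]$ of total variation at most $1$ represents $f\mapsto f'(0)/L$ on these polynomials. Reflect its negative part through the origin and count it positively. This preserves all odd moments. Put the remaining mass at $0$. □

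**Proof of Fact 3.4.** For a $\mathcal G_0$-measurable vector $a$ and $\lambda>0$, successive conditioning gives
$$\mathbf E\exp\big(\lambda\langle a,\xi\rangle-\lambda^2\psi(a)\big)\le1$$
in two cases. By Hoeffding's lemma we may take $\psi(a)=\|a\|^2/2$. If all $\lambda|a_i|\le1/2$, we may take $\psi(a)=\sum_ia_i^2\mathbf E[\xi_i^2\mid\mathcal G_{i-1}]$, because $e^x\le1+x+x^2$ on $[-1,1]$.

Part 3 follows from the first case and Markov's inequality. For a vector chosen from a list, sum over the list and apply Jensen's inequality to get
$$\mathbf E\langle a,\xi\rangle\le\lambda\,\mathbf E\psi(a)+(\ln M)/\lambda.$$
Optimizing $\lambda$ in the first case gives part 1. Taking $\lambda=1/16$ in the second gives part 2. □

**Proof of Fact 3.5.** Let $\Phi=\mathrm{diag}(\pi)^{1/2}A$, with columns $\varphi_1,\dots,\varphi_{2n}$, and let $G=\Phi\Phi^T$. We work on the range of $G$, where $G$ is invertible. Let $\Phi_1,\Phi_2$ be the two halves after the exchanges, and put $G_l=\Phi_l\Phi_l^T$, so that $G_1+G_2=G$.

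The minimum in question is $\min_B\|\Phi_1B^T-\Phi_2\|_F^2$. By the singular value decomposition it equals $\mathrm{tr}\,G_1+\mathrm{tr}\,G_2-2\|\Phi_2^T\Phi_1\|_*$, where $\|\cdot\|_*$ is the trace norm. This is the squared Bures distance; see Bhatia et al. [2019]. Since $\|\Phi_2^T\Phi_1\|_*=\|G_2^{1/2}G_1^{1/2}\|_*\ge\mathrm{tr}(G_2^{1/2}G_1^{1/2})$, the minimum is at most $\|G_1^{1/2}-G_2^{1/2}\|_F^2$.

Put $H=G/2$, $E=G_1-H$, $X=G_1^{1/2}-H^{1/2}$, and $Z=G_1^{1/2}+H^{1/2}$. Then $XZ+ZX=2E$. In an eigenbasis of $Z$, with eigenvalues $z_k$, we have $X_{kl}=2E_{kl}/(z_k+z_l)$. Using $(z_k+z_l)^2\ge4z_kz_l$ and $Z^{-1}\preceq H^{-1/2}$,
$$\|X\|_F^2\le\mathrm{tr}(Z^{-1}EZ^{-1}E)\le\mathrm{tr}(H^{-1/2}EH^{-1/2}E)=\tfrac12\|G^{-1/4}(G_1-G_2)G^{-1/4}\|_F^2.$$
The same bound holds with the two halves interchanged. Let $\psi_i=G^{-1/4}\varphi_i$, and let $\varepsilon_i$ be the random signs describing the exchanges. By the triangle inequality,
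$$\mathbf E\|G_1^{1/2}-G_2^{1/2}\|_F^2\le2\,\mathbf E\Big\|\sum_{i\le n}\varepsilon_i\big(\psi_i\psi_i^T-\psi_{n+i}\psi_{n+i}^T\big)\Big\|_F^2\le2\sum_{i\le2n}\|\psi_i\|^4.$$

An optimal factorization of $A$ gives $\varphi_i=Tb_i$ with $\|b_i\|\le1$ and $\|T\|_F\le\gamma_2(A)$. Thus $\|\psi_i\|^2=b_i^TT^TG^{-1/2}\varphi_i\le\|T^TG^{-1/2}\varphi_i\|$. Since $\|G^{-1/2}\Phi\|_{\rm op}\le1$,
$$\sum_i\|\psi_i\|^4\le\|T^TG^{-1/2}\Phi\|_F^2\le\gamma_2(A)^2.\qquad\square$$
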